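# A Short Convergence Proof for the FIGARO Gaussian Fitting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** FIGARO is a proximal alternating method, due to Chouzenoux, Lau, Lefort and Pesquet, for fitting a multivariate Gaussian shape to data. Their main theorem states that, if the precision matrices produced by the method remain bounded, then the iterates have finite length and converge to a blockwise minimizer of the cost. Its proof combines o-minimal geometry, the nonsmooth Kurdyka-Łojasiewicz inequality, a smooth extension of the log-determinant, and a general theorem on Gauss-Seidel methods. We prove the same statement, under the same assumption, without these tools. Beyond calculus, we use only the classical Łojasiewicz gradient inequality for an analytic function without constraints. The entropy term keeps the iterates away from the singularities of the cost, an explicit substitution removes the constraints, and a telescoping sum bounds the length.

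**Keywords** Gaussian fitting · Alternating minimization · Proximal methods · Łojasiewicz inequality · Analytic parametrization

## 1 Introduction

Gaussian profiles are a common model for the point spread function of a microscope. To estimate them in any dimension, Chouzenoux, Lau, Lefort and Pesquet [10] describe the measurements $\boldsymbol y\in\mathbb R^N$ as

$$\boldsymbol y\approx a\mathbf 1_N+b\,\boldsymbol p, \tag{1.1}$$

where $a$ is a background level, $b$ is an amplitude, and $\boldsymbol p$ is a discrete density drawn towards a Gaussian by a Kullback-Leibler penalty. Their algorithm, **FIGARO**, updates five blocks of unknowns in turn by proximal steps. They show that its iterates converge with finite length, provided that the precision matrices stay bounded [10, Theorem 4.1].

Two lines of earlier work bear on this result. The first consists of general convergence theorems for nonsmooth functions with the Kurdyka-Łojasiewicz property [4,6,16]. The proof in [10] follows this line. It shows that the cost is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [11] and obtains the Kurdyka-Łojasiewicz property from [5]. It then extends the log-determinant to all symmetric matrices, computes the Hessian of the coupling term, and invokes [4, Theorem 6.2]. A later variant of the algorithm is also analyzed by checking the hypotheses of a general theorem [2].

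The second line works with analytic functions and the original inequality of Łojasiewicz [14], as in [1]. The closest work to ours is that of Schneider and Uschmajew [15, Proposition 2.2], who transfer this inequality to a constraint set by applying the chain rule to an analytic parametrization. Changes of variables are also used in recent convergence proofs for Bregman methods [9] and Gaussian barycenters [17].

The purpose of this paper is to prove the theorem of [10] directly, along the second line. The cost is not analytic where an entry of $\boldsymbol p$ vanishes, but a short exchange argument shows that the entries stay uniformly positive. The chain rule idea of [15] then becomes available. We only need bounded preimages of the iterates, so the openness condition that [15] imposes on the parametrization need not be checked. The resulting proof uses no subdifferential, definable set, extension of the cost, Hessian computation or abstract convergence theorem. Its one non-elementary input is the classical Łojasiewicz inequality, the smooth and unconstrained prototype of the result of [5]. The individual devices have precedents, credited where they occur; the contribution is their combination into a short proof.

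Section 2 specifies the cost function and Section 3 the algorithm. The proof is given in Section 4, and Section 5 contains closing comments.

## 2 Variational Formulation

Let $\mathscr S_Q$ be the space of symmetric $Q\times Q$ matrices with the Frobenius norm, and let $\mathscr S_Q^+$ be its positive semidefinite cone. Fix $\boldsymbol y\in\mathbb R^N$, points $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^Q$, positive constants $\lambda,\varepsilon,\Delta$, and nonempty compact intervals $\mathscr A=[a_-,a_+]$ and $\mathscr B=[b_-,b_+]$. The unknown is

$$\boldsymbol t=(t_1,\dots,t_5)=(a,b,\boldsymbol p,\boldsymbol\mu,\boldsymbol D)\in\mathscr E=\mathbb R\times\mathbb R\times\mathbb R^N\times\mathbb R^Q\times\mathscr S_Q .$$

It is constrained to the closed convex set

$$\mathscr K=\mathscr K_1\times\dots\times\mathscr K_5=\mathscr A\times\mathscr B\times\mathscr P\times\mathbb R^Q\times\mathscr S_Q^+, \tag{2.1}$$

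where $\mathscr P=\{\boldsymbol p\in[0,+\infty)^N\mid\sum_n p_n=\Delta^{-1}\}$. With $0\log0=0$, set

$$f(\boldsymbol t)=\frac12\|\boldsymbol y-a\mathbf 1_N-b\boldsymbol p\|^2+\lambda\sum_{n=1}^Np_n\big(\log p_n+c_n(\boldsymbol\mu,\boldsymbol D)\big), \tag{2.2}$$

$$c_n(\boldsymbol\mu,\boldsymbol D)=\frac Q2\log(2\pi)-\frac12\log\det(\boldsymbol D+\varepsilon\boldsymbol I_Q)+\frac12(\boldsymbol x_n-\boldsymbol\mu)^\top(\boldsymbol D+\varepsilon\boldsymbol I_Q)(\boldsymbol x_n-\boldsymbol\mu). \tag{2.3}$$

The cost $F$ of [10, (2.10)] equals $f$ on $\mathscr K$ and $+\infty$ elsewhere. It is convex in each block, because $s\mapsto s\log s$ and $-\log\det$ are convex. The function $f$ is real analytic on the open set

$$\mathscr U=\{\boldsymbol t\in\mathscr E\mid \min_np_n>0,\ \boldsymbol D+\varepsilon\boldsymbol I_Q\text{ is positive definite}\}.$$

## 3 FIGARO Minimization Algorithm

**Algorithm 1 (FIGARO [10])** Choose $\boldsymbol t^{(0)}\in\mathscr K$ and $(\gamma_1,\dots,\gamma_5)\in(0,+\infty)^5$. For each $i\in\mathbb N$, and for $j=1,\dots,5$ in this order, set

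$$t_j^{(i+1)}=\operatorname*{argmin}_{v\in\mathscr K_j}\ f\big(t_1^{(i+1)},\dots,t_{j-1}^{(i+1)},v,t_{j+1}^{(i)},\dots,t_5^{(i)}\big)+\frac{\|v-t_j^{(i)}\|^2}{2\gamma_j}. \tag{3.1}$$

Each subproblem has a continuous, strongly convex objective on a closed convex set, hence a unique solution. The initialization in [10] also allows negative entries in $\boldsymbol p^{(0)}$. The update formulas given there then yield $\boldsymbol t^{(1)}\in\mathscr K$, so this case is covered by shifting the index.

Let $\boldsymbol t^{(i,j)}$ be the point reached after $j$ updates of iteration $i$, so that $\boldsymbol t^{(i,0)}=\boldsymbol t^{(i)}$ and $\boldsymbol t^{(i,5)}=\boldsymbol t^{(i+1)}$. Put $\gamma=\max_j\gamma_j$. Comparing the minimizer in (3.1) with $v=t_j^{(i)}$ and summing over $j$ gives

$$(\forall i\in\mathbb N)\qquad\|\boldsymbol t^{(i+1)}-\boldsymbol t^{(i)}\|^2\le2\gamma\big(f(\boldsymbol t^{(i)})-f(\boldsymbol t^{(i+1)})\big). \tag{3.2}$$

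## 4 Convergence Analysis

### 4.1 Preliminaries

We quote one result; see [14, p. 92], or [12, Theorem 1] for a modern proof.

**Łojasiewicz gradient inequality** *Let $H:\mathscr E\to\mathbb R$ be real analytic and let $\overline{\boldsymbol z}\in\mathscr E$. There exist $\theta\in(0,1)$ and $C>0$ such that $|H(\boldsymbol z)-H(\overline{\boldsymbol z})|^\theta\le C\|\nabla H(\boldsymbol z)\|$ for all $\boldsymbol z$ in an open neighborhood of $\overline{\boldsymbol z}$.*

The usual covering argument (compare [3,6]) turns it into a statement about sequences.

**Lemma 1** *Let $H:\mathscr E\to\mathbb R$ be real analytic, and let $(\boldsymbol z^{(i)})$ be a bounded sequence with $H(\boldsymbol z^{(i)})\to\ell$. There exist $\theta\in[1/2,1)$ and $C>0$ such that $|H(\boldsymbol z^{(i)})-\ell|^\theta\le C\|\nabla H(\boldsymbol z^{(i)})\|$ for all large $i$.*

*Proof* The cluster points form a compact set on which $H=\ell$. Cover it by the above neighborhoods of finitely many of its points. For large $i$, the point $\boldsymbol z^{(i)}$ lies in one of them and $|H(\boldsymbol z^{(i)})-\ell|\le1$. We may therefore take the largest of the constants, and any $\theta\in[1/2,1)$ at least as large as all the exponents. □

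### 4.2 Convergence Theorem

In the next two lemmas, $(\boldsymbol t^{(i)})_{i\in\mathbb N}$ is produced by Algorithm 1 and $(\boldsymbol D^{(i)})_{i\in\mathbb N}$ is assumed to be upper bounded. For positive semidefinite matrices, this is the same as being bounded in norm. We first confine the iterates to a region where $f$ is analytic.

**Lemma 2** *There is a compact convex set $\mathscr X\subset\mathscr K\cap\mathscr U$ that contains $\boldsymbol t^{(i,j)}$ for all $i\ge1$ and $0\le j\le5$.*

*Proof* The sequences $(a^{(i)})$, $(b^{(i)})$, $(\boldsymbol p^{(i)})$ and $(\boldsymbol D^{(i)})$ are bounded. So are all the terms of $f(\boldsymbol t^{(i)})$, except possibly the quadratic forms in (2.3). Hence, for some constant $C_0$,

$$f(\boldsymbol t^{(0)})\ge f(\boldsymbol t^{(i)})\ge\frac{\lambda\varepsilon}{2\Delta}\min_n\|\boldsymbol x_n-\boldsymbol\mu^{(i)}\|^2-C_0,$$

and $(\boldsymbol\mu^{(i)})$ is bounded too.

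By (3.1), the vector $\boldsymbol p=\boldsymbol p^{(i+1)}$ minimizes over $\mathscr P$ a function of the form

$$\boldsymbol v\mapsto\lambda\sum_{n=1}^Nv_n\log v_n+q_i(\boldsymbol v),$$

where $q_i$ is a quadratic polynomial. By the preceding bounds, its coefficients are bounded independently of $i$. Let $L>0$ bound the absolute values of the partial derivatives of all the $q_i$ on $\mathscr P$.

Let $p_m\ge(N\Delta)^{-1}$ be a largest entry of $\boldsymbol p$, and suppose that $p_n<e^{-2L/\lambda}p_m$ for some $n$. Move a mass $s\in[0,p_m)$ from entry $m$ to entry $n$. The objective is continuous in $s$, and for $s>0$ its derivative is at most

$$\lambda\log\frac{p_n+s}{p_m-s}+2L .$$

This is negative for all small $s>0$, which contradicts minimality. Thus every entry of $\boldsymbol p^{(i+1)}$ is at least $\eta=e^{-2L/\lambda}/(N\Delta)$. For $R$ large enough, the set

$$\mathscr X=\{\boldsymbol t\in\mathscr K\mid\min_np_n\ge\eta,\ \|\boldsymbol\mu\|\le R,\ \|\boldsymbol D\|\le R\}$$

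has the required properties. □

For $i\ge1$, we can now differentiate the objective of (3.1) at its minimizer. Let $\boldsymbol w^{(i)}\in\mathscr E$ have the blocks

$$w_j^{(i)}=\nabla_jf(\boldsymbol t^{(i,j)})+\gamma_j^{-1}\big(t_j^{(i+1)}-t_j^{(i)}\big).$$

Minimality over the convex set $\mathscr K_j$ gives $\langle w_j^{(i)},v-t_j^{(i+1)}\rangle\ge0$ for all $v\in\mathscr K_j$. Summing over $j$,

$$(\forall\boldsymbol t\in\mathscr K)\qquad\langle\boldsymbol w^{(i)},\boldsymbol t-\boldsymbol t^{(i+1)}\rangle\ge0. \tag{4.1}$$

Since $f$ is smooth on $\mathscr U$, its gradient is Lipschitz on the compact convex set $\mathscr X$. Also $\|\boldsymbol t^{(i+1)}-\boldsymbol t^{(i,j)}\|\le\|\boldsymbol t^{(i+1)}-\boldsymbol t^{(i)}\|$. Hence there is a constant $M$ such that

$$(\forall i\ge1)\qquad\|\nabla f(\boldsymbol t^{(i+1)})-\boldsymbol w^{(i)}\|\le M\|\boldsymbol t^{(i+1)}-\boldsymbol t^{(i)}\|. \tag{4.2}$$

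Estimates (3.2) and (4.2) play the roles of the sufficient decrease and relative error conditions of [4].

We next remove the constraints by standard substitutions: a squared sine for an interval [7], normalized exponentials for the simplex, and a matrix square for the cone, in the spirit of [8]. As is familiar for such parametrizations [13,15], a variational inequality like (4.1) then becomes an equation.

**Lemma 3** *The values $f(\boldsymbol t^{(i)})$ decrease to a finite limit $\ell$, and there exist $\theta\in[1/2,1)$ and $\kappa>0$ such that, for all large $i$,*

$$\big(f(\boldsymbol t^{(i+1)})-\ell\big)^\theta\le\kappa\|\boldsymbol t^{(i+1)}-\boldsymbol t^{(i)}\|. \tag{4.3}$$

*Proof* The values are nonincreasing by (3.2) and bounded by Lemma 2, so $\ell$ exists. For $\boldsymbol z=(\alpha,\beta,\boldsymbol u,\boldsymbol\mu,\boldsymbol S)\in\mathscr E$, define

$$\tau(\boldsymbol z)=\Big(a_-+(a_+-a_-)\sin^2\alpha,\ \ b_-+(b_+-b_-)\sin^2\beta,\ \ \frac{(e^{u_n})_{1\le n\le N}}{\Delta\sum_me^{u_m}},\ \ \boldsymbol\mu,\ \ \boldsymbol S^2\Big).$$

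This map is analytic and takes its values in $\mathscr K\cap\mathscr U$, so $H=f\circ\tau$ is analytic on all of $\mathscr E$.

For $i\ge1$, write $\boldsymbol t^{(i)}=\tau(\boldsymbol z^{(i)})$ by choosing $\alpha,\beta\in[0,\pi/2]$, $u_n=\log p_n^{(i)}$, $\boldsymbol\mu=\boldsymbol\mu^{(i)}$ and $\boldsymbol S=(\boldsymbol D^{(i)})^{1/2}$. By Lemma 2, the sequence $(\boldsymbol z^{(i)})$ is bounded. The Jacobians $\boldsymbol J_i=\tau'(\boldsymbol z^{(i+1)})$ are therefore bounded as well.

By (4.1), the function $\boldsymbol z\mapsto\langle\boldsymbol w^{(i)},\tau(\boldsymbol z)\rangle$ attains its minimum over $\mathscr E$ at $\boldsymbol z^{(i+1)}$. Its gradient there, $\boldsymbol J_i^\top\boldsymbol w^{(i)}$, must vanish. Consequently,

$$\nabla H(\boldsymbol z^{(i+1)})=\boldsymbol J_i^\top\nabla f(\boldsymbol t^{(i+1)})=\boldsymbol J_i^\top\big(\nabla f(\boldsymbol t^{(i+1)})-\boldsymbol w^{(i)}\big).$$

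By (4.2), the norm of this vector is at most a constant times $\|\boldsymbol t^{(i+1)}-\boldsymbol t^{(i)}\|$. Since $H(\boldsymbol z^{(i)})=f(\boldsymbol t^{(i)})\to\ell$, Lemma 1 gives (4.3). □

We can now prove [10, Theorem 4.1].

**Theorem 4.1** *Let $(\boldsymbol t^{(i)})_{i\in\mathbb N}$ be the iterates of Algorithm 1, and assume that $(\boldsymbol D^{(i)})_{i\in\mathbb N}$ is upper bounded. Then*

$$\sum_{i\in\mathbb N}\|\boldsymbol t^{(i+1)}-\boldsymbol t^{(i)}\|<+\infty,$$

*and the iterates converge to a point $\widehat{\boldsymbol t}\in\mathscr K$. This point satisfies $F(\boldsymbol t)\ge F(\widehat{\boldsymbol t})$ for every $\boldsymbol t\in\mathscr E$ that differs from $\widehat{\boldsymbol t}$ in only one of the blocks $a,b,\boldsymbol p,\boldsymbol\mu,\boldsymbol D$.*

*Proof* Set $r_i=f(\boldsymbol t^{(i)})-\ell\ge0$ and $\delta_i=\sqrt{r_i-r_{i+1}}$. Then $\delta_i\to0$, and (3.2) reads $\|\boldsymbol t^{(i+1)}-\boldsymbol t^{(i)}\|\le\sqrt{2\gamma}\,\delta_i$. The map $s\mapsto s^\theta$ is subadditive and $2\theta\ge1$. Thus (4.3) gives, for all large $i$,

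$$r_i^\theta\le r_{i+1}^\theta+\delta_i^{2\theta}\le C_1\delta_i,\qquad C_1=\kappa\sqrt{2\gamma}+1 .$$

If $\delta_i>0$, then $r_i>0$ and

$$\delta_i=\frac{r_i-r_{i+1}}{\delta_i}\le C_1\frac{r_i-r_{i+1}}{r_i^\theta}\le C_1\int_{r_{i+1}}^{r_i}s^{-\theta}\,\mathrm ds .$$

These integrals sum to at most $\int_0^{r_0}s^{-\theta}\,\mathrm ds$, which is finite because $\theta<1$. Hence $\sum_i\delta_i<+\infty$. The iterates therefore have finite length and converge to some $\widehat{\boldsymbol t}\in\mathscr X$.

By (4.2), $\boldsymbol w^{(i)}\to\nabla f(\widehat{\boldsymbol t})$. Passing to the limit in (4.1) gives

$$(\forall\boldsymbol t\in\mathscr K)\qquad\langle\nabla f(\widehat{\boldsymbol t}),\boldsymbol t-\widehat{\boldsymbol t}\rangle\ge0, \tag{4.4}$$

that is, $\widehat{\boldsymbol t}$ is a critical point of $F$.

Finally, let $\boldsymbol t$ differ from $\widehat{\boldsymbol t}$ in one block. If $\boldsymbol t\notin\mathscr K$, then $F(\boldsymbol t)=+\infty$. Otherwise $f$ is convex on the segment $[\widehat{\boldsymbol t},\boldsymbol t]$ and differentiable at $\widehat{\boldsymbol t}$, so (4.4) yields

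$$F(\boldsymbol t)\ge F(\widehat{\boldsymbol t})+\langle\nabla f(\widehat{\boldsymbol t}),\boldsymbol t-\widehat{\boldsymbol t}\rangle\ge F(\widehat{\boldsymbol t}).\qquad\square$$

**Remark 1** The assumption on $(\boldsymbol D^{(i)})_{i\in\mathbb N}$ cannot be dropped in general. When $N=1$, minimality in $\boldsymbol\mu$ forces $\boldsymbol\mu=\boldsymbol x_1$. The cost then decreases strictly along $\boldsymbol D+s\boldsymbol I_Q$, $s\ge0$, so no point of $\mathscr K$ is a blockwise minimizer.

**Remark 2** The proof bypasses two steps of [10] that need minor repairs. First, the extension $\varphi$ in [10, (2.8)] is discontinuous when $Q\ge2$. For instance, with $Q=2$ and $\varepsilon=1$, one has $\varphi(\operatorname{Diag}(1,-s))\to-1/2$ as $s\downarrow0$, whereas $\varphi(\operatorname{Diag}(1,0))=-\log2$. Extending the logarithm separately in each eigenvalue corrects this. Second, $F$ is not bounded below: it tends to $-\infty$ when $\boldsymbol p=(\Delta^{-1},0,\dots,0)$, $\boldsymbol\mu=\boldsymbol x_1$, $\boldsymbol D=s\boldsymbol I_Q$ and $s\to+\infty$. The constant in [10, (4.13)] must therefore depend on the bound on $(\boldsymbol D^{(i)})_{i\in\mathbb N}$. Neither point affects the statement of the theorem.

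## 5 Conclusion

When the precision matrices remain bounded, the convergence and finite length of **FIGARO** follow from calculus and the classical Łojasiewicz inequality. The exchange argument of Lemma 2 keeps the iterates in a compact set where the cost formula is analytic. The substitution of Lemma 3 handles all the constraints at once, including active interval bounds and a singular limit matrix $\widehat{\boldsymbol D}$. No condition on the step sizes beyond positivity, and no nondegeneracy of the limit, is required.

## References

1. Absil, P.A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**(2), 531–547 (2005)
2. Ajdenbaum, J., Chouzenoux, E., Lefort, C., Martin, S., Pesquet, J.C.: A novel variational approach for multiphoton microscopy image restoration: from PSF estimation to 3D deconvolution. arXiv:2311.18386 (2023)
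3. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16 (2009)
4. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. Math. Program. **137**, 91–129 (2013)
5. Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. **18**(2), 556–572 (2007)
6. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. **146**, 459–494 (2014)
7. Box, M.J.: A comparison of several current optimization methods, and the use of transformations in constrained problems. Comput. J. **9**(1), 67–77 (1966)
8. Burer, S., Monteiro, R.D.C.: A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. **95**, 329–357 (2003)
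9. Chen, H., Fan, J., So, A.M.C.: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026)
10. Chouzenoux, E., Lau, T.T.K., Lefort, C., Pesquet, J.C.: Optimal multivariate Gaussian fitting with applications to PSF modeling in two-photon microscopy imaging. J. Math. Imaging Vis. **61**, 1037–1050 (2019). Numbering and Remark 2 refer to the authors' manuscript.
11. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**(2), 497–540 (1996)
12. Feehan, P.M.N.: Resolution of singularities and geometric proofs of the Łojasiewicz inequalities. Geom. Topol. **23** (2019). arXiv:1708.09775
13. Levin, E., Kileel, J., Boumal, N.: The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512 (2022)
14. Łojasiewicz, S.: Ensembles semi-analytiques. Institut des Hautes Études Scientifiques, Bures-sur-Yvette (1965)
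15. Schneider, R., Uschmajew, A.: Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality. SIAM J. Optim. **25**(1), 622–646 (2015)
16. Xu, Y., Yin, W.: A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. SIAM J. Imaging Sci. **6**(3), 1758–1789 (2013)
17. Yang, J., Zhang, Y.: Gaussian-restricted barycenters for KL-unbalanced optimal transport: variational theory and fixed-point convergence. arXiv:2609.02870 (2026)
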